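# Convex Integrals with Nonconvex Integrands and the Scope of the Browder–Rothe Method

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the convexity of integrals

$$I(u)=\int_\Omega f(x,u,Du,\ldots,D^lu)\,dx ,\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is bounded and open, and $u$ takes values in $\mathbb R^m$. ROTHE [14] and BROWDER [4] obtain minima of such integrals on a ball $B$ of a Sobolev space by writing $I(u)=\Phi(u;u)$, where

α) $\Phi(u;v)$ is convex and continuous in $v$,

β) $\Phi(u;v)$ is weakly continuous in $u$, uniformly for $v\in B$.

We call any such function on $B\times B$ a *splitting* of $I$. ROTHE secures α) by assuming that $f$ is convex in $D^lu$. The argument, however, uses only the convexity of a functional, and when boundary values are prescribed this is a weaker requirement. We ask how much weaker it is.

Let $X$ be the space in which $D^lu$ takes its values. A continuous function $f:X\to\mathbb R$ is called *integrally convex* if

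$$\int\big[f(D^lu+D^l\varphi)+f(D^lu-D^l\varphi)-2f(D^lu)\big]dx\ge0\qquad\text{for all }u,\varphi\in C_c^\infty(\mathbb R^n;\mathbb R^m).\tag{1.2}$$

Equivalently, $\int_\Omega f(D^lu)\,dx$ is convex on every class $u_0+C_c^\infty(\Omega;\mathbb R^m)$ with $u_0$ smooth on $\mathbb R^n$. Under growth and continuity conditions stated in section 7, we show that (1.1) has a splitting on every ball of $W_0^{l,p}$ if and only if $f$ is integrally convex in its last argument (theorem 7.1). The splitting need not be given by an integral. The question is thus reduced to deciding which integrands satisfy (1.2).

Our main result says that, for first order integrals, a nonconvex homogeneous integrand can satisfy (1.2) only if its degree belongs to a certain finite set of integers, and that every member of this set occurs. For $m,n\ge2$ put

$$E(m,n)=\{2+j:\ 0\le j\le\min(m,n-2)\}\ \cup\ \{2+2j:\ 0\le j\le\min(m-1,n-2)\},\tag{1.3}$$

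where $j$ runs through integers.

**Theorem 1.1.** *Let $l=1$ and $m,n\ge2$.*

(a) *Let $f$ be integrally convex, and suppose that*

$$\inf_{r>0}\ r^{-p}\max_{|A|\le r}|f(A)|=0\qquad\text{for every }p\in E(m,n).\tag{1.4}$$

*Then $f$ is convex. In particular this is so if $|f(A)|\le C|A|^p$ for all $A$, with some $p>0$ not in $E(m,n)$.*

(b) *For every $p\in E(m,n)$ there is an integrally convex $f$ which is positively homogeneous of degree $p$, positive and smooth away from $0$, and not convex. For $p\ge3$ it can be chosen so that it is not the sum of a convex function, a null Lagrangian and a quadratic form.*

For instance,

$$E(m,2)=\{2\},\qquad E(m,3)=\{2,3,4\},\qquad E(4,4)=\{2,3,4,6\}.$$

Thus on $4\times4$ matrices a convex integral can have a nonconvex integrand homogeneous of degree $4$ or $6$, but of no degree in between and of no higher degree. Condition (1.4) also holds if $f(A)=o(|A|^{\max E(m,n)})$ as $A\to0$. Sufficient flatness at a single point therefore forces convexity everywhere, whatever the growth at infinity.

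For integrands of less than cubic growth we obtain a necessary and sufficient condition for every order $l$. This includes the scalar integrals considered by ROTHE.

**Theorem 1.2.** *Let $l,m,n$ be arbitrary, and let $f$ be continuous with $f(A)=o(|A|^3)$ as $|A|\to\infty$. If $l=1$ and $n=2$, it suffices that $f(A)=o(|A|^4)$.*

(a) *$f$ is integrally convex if and only if there is an even quasiconvex function $q$ on $X$, homogeneous of degree $2$, such that*

$$f(A+\xi)+f(A-\xi)-2f(A)\ge q(\xi)\qquad\text{for all }A,\xi\in X.\tag{1.5}$$

(b) *If $f(A)=o(|A|^2)$ as $|A|\to\infty$, then $f$ is integrally convex only if it is convex.*

(c) *If $(l,m,n)=(1,2,2)$ or $(2,1,2)$, then $f$ is integrally convex if and only if $f-c\det$ is convex for some constant $c$.*

The exponent $3$ is sharp whenever $n\ge3$ and $(l,m)\ne(1,1)$; see the remark in section 5. In general $q$ cannot be taken to be a quadratic form (Appendix A). The same arguments apply to monotone differential operators which have no potential (Appendix B).

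Integral convexity was studied by BÖGELEIN, DACOROGNA, DUZAAR, MARCELLINI and SCHEVEN [3]. They showed that it is the condition governing the existence of variational solutions of the gradient flow, and that it is weaker than convexity of $f$. KIM and YAN [10] related it to monotonicity properties of $Df$: quasimonotonicity is necessary but not sufficient. The familiar examples are sums of convex functions, null Lagrangians and quasiconvex quadratic forms. We know of no earlier result of the type of theorem 1.1 or 1.2.

The plan of the proof is as follows. We regard the second differential $D^2f(A)[\xi,\xi]$ as an integrand for the *pair* $(u,\varphi)$ and pass to its quasiconvex envelope $V(A,\xi)$ (section 3). The envelope is still homogeneous of degree $2$ in $\xi$. On matrices of the smallest rank on which it does not vanish, it is invariant under unimodular column operations. Comparing this invariance with the homogeneity leads to the numbers (1.3) (section 4). The examples come from Jacobians formed from $u$ and $\varphi$ together (section 5). The general device of exploiting the homogeneity of a quasiconvex envelope is borrowed from the work of KIRCHHEIM and KRISTENSEN [11] on Ornstein's theorem.

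Two questions remain open. For $l\ge2$ we do not determine all the exceptional degrees $p\ge3$. We also do not know whether the exponent $4$ in theorem 1.2 is optimal.

## 2. Preliminaries

Only the values of $u$ near the support of $\varphi$ enter (1.2). Hence $u$ may be any smooth map, and translates and mollifications of an integrally convex function are integrally convex. By scaling, it is enough to test (1.2) with $u$ and $\varphi$ supported in $K=(0,1)^n$.

Let $Z$ be the space of $l$-th derivatives of maps $\mathbb R^n\to\mathbb R^N$. We shall use $Z=X$, with $N=m$, and $Z=X\times X$, with $N=2m$. Following MORREY and MEYERS (see [6], [13]), a function $V$ on $Z$ is *quasiconvex* if

$$V(M)\le\int_KV(M+D^l\psi)\,dx\qquad\text{for }M\in Z,\ \psi\in C_c^\infty(K;\mathbb R^N).$$

A real valued quasiconvex function which is locally bounded above is *rank-one convex*, that is, convex in the directions $c\otimes\nu^{\otimes l}$ with $c\in\mathbb R^N$, $\nu\in\mathbb R^n$. This is seen by testing with plane waves. These directions span $Z$, so $V$ is separately convex with respect to a suitable basis.

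We need three elementary facts.

(C1) A finite convex function which is bounded above on an affine subspace is invariant under translations parallel to that subspace. A convex function on $\mathbb R$ which is bounded above by $o(|t|)$ as $|t|\to\infty$ is constant.

(C2) A family of separately convex functions which vanish at $0$ and are locally uniformly bounded above is locally uniformly bounded and equi-Lipschitz. (The lower bound follows by averaging over all changes of sign of the coordinates. For the Lipschitz bound see [6; chapter 2].)

(C3) A separately convex function satisfies $V\le V*\rho$ for every compactly supported probability density $\rho$ which is even in each coordinate.

The next lemma is a form of DACOROGNA's formula for the quasiconvex envelope; see [6] and [7].

**Lemma 2.1.** *Let $Q$ be continuous on $Z$, with $Q(0)=0$ and $\int_KQ(D^l\psi)\,dx\ge0$ for all $\psi\in C_c^\infty(K;\mathbb R^N)$. Then*

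$$V(M)=\inf_{\psi\in C_c^\infty(K;\mathbb R^N)}\int_KQ(M+D^l\psi)\,dx\tag{2.1}$$

*is finite, continuous and quasiconvex. Moreover $V\le Q$ and $V(0)=0$.*

**Proof.** The last two assertions are clear, and $V$ is upper semicontinuous. Given $M$, choose a test function whose $l$-th derivative equals $M$ on a small cube $K'$. Adding to it rescaled test functions supported in $K'$, we obtain $0\le C+|K'|V(M)$. So $V$ is finite.

Fix $M$, $\psi$ and a continuous function $W>V$. Each point of the compact range of $M+D^l\psi$ has a neighborhood $U$ and a test function $\psi_U$ such that

$$\int_KQ\big(M'(x)+D^l\psi_U(x)\big)dx<\inf_UW$$

for every measurable $M':K\to U$. Divide $K$ into cubes so small that on each of them $M+D^l\psi$ stays in one such $U$. On each cube add to $\psi$ a rescaled copy of the corresponding $\psi_U$. This gives $V(M)\le\int_KW(M+D^l\psi)\,dx$. Letting $W$ decrease to $V$, we find that $V$ is quasiconvex. It is then separately convex, and hence continuous. ∎

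## 3. A quasiconvex minorant of the second differential

In this section $l$, $m$ and $n$ are arbitrary.

**Theorem 3.1.** *Let $f$ be integrally convex. Then there is a continuous quasiconvex function $V$ on $X\times X$ such that*

$$V(A,t\xi)=t^2V(A,\xi)\qquad(t\in\mathbb R),\tag{3.1}$$

$$\partial_\xi^2f\ge V(\cdot,\xi)\quad\text{in the sense of distributions on }X,\text{ for each }\xi\in X.\tag{3.2}$$

*Moreover the nonnegative function $\mu(r)=\max\{V(A,\xi):|A|\le r,\ |\xi|\le1\}$ satisfies*

$$\mu(r)\le Cr^{-2}\max_{|A|\le2r}|f(A)|\qquad(r>0),\tag{3.3}$$

*where $C$ depends only on $l,m,n$.*

**Proof.** First let $f$ be smooth, and put $Q(A,\xi)=D^2f(A)[\xi,\xi]$. Replace $\varphi$ by $t\varphi$ in (1.2), divide by $t^2$, and let $t\to0$. We obtain

$$\int Q(D^lu,D^l\varphi)\,dx\ge0 .$$

So lemma 2.1 applies with $\psi=(u,\varphi)$. Let $V$ be the envelope (2.1). Then (3.2) holds. The substitution $(u,\varphi)\to(u,t\varphi)$ gives (3.1) for $t\neq0$, and continuity gives it for $t=0$.

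Choose a basis of $X$ consisting of rank-one directions. Let $\rho$ be a smooth probability density, supported in the unit ball of $X$ and even in each coordinate. Let $\rho_r$ be its rescaling to the ball of radius $r$. For $|A|\le r$, (C3) gives

$$V(A,\xi)\le\big(V(\cdot,\xi)*\rho_r\big)(A)\le\big(f*\partial_\xi^2\rho_r\big)(A)\le Cr^{-2}|\xi|^2\max_{|A'|\le2r}|f(A')| .$$

This is (3.3).

If $f$ is merely continuous, apply the result to $f*\rho_\varepsilon$. By (3.3) and (C2), the corresponding functions $V_\varepsilon$ converge locally uniformly along some sequence $\varepsilon\to0$. All the assertions pass to the limit. ∎

## 4. Proof of the convexity of $f$ outside the exceptional degrees

Let $l=1$ and $m,n\ge2$. We regard $M=(A,\xi)$ as a $2m\times n$ matrix whose columns lie in $\mathbb R^m\times\mathbb R^m$. Let $V$ be any rank-one convex function of $M$ satisfying (3.1), and define $\mu$ as in theorem 3.1. We call a number $p$ *negligible* if

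$$\inf_{r>0}r^{2-p}\mu(r)=0 .$$

**Theorem 4.1.** *If every $p\in E(m,n)$ is negligible, then $V\ge0$.*

Theorem 1.1(a) follows at once. Indeed (1.4) and (3.3) give the hypothesis of theorem 4.1, and (3.2) then shows that $f$ is convex. We prepare the proof of theorem 4.1 by three lemmas.

**Lemma 4.1.** *Let $G(c_1,\ldots,c_k)$ be a real function of $k$ vectors of a finite dimensional space. Suppose that it is convex in each vector and vanishes whenever the vectors are linearly dependent. Fix $c_1,\ldots,c_k$ and put $g(t)=G(tc_1,c_2,\ldots,c_k)$. Then*

$$G(t_1c_1,\ldots,t_kc_k)=g(t_1\cdots t_k)\qquad(t_1,\ldots,t_k\in\mathbb R),\tag{4.1}$$

$$g(1)\ge-g(-\tau)/\tau\qquad(\tau>0).\tag{4.2}$$

**Proof.** As a function of one vector, $G$ vanishes on the span of the others. By (C1), it does not change when a multiple of one vector is added to another. These operations generate $SL_k(\mathbb R)$, which proves (4.1) when no $t_h$ is zero. In the remaining case both sides vanish. Inequality (4.2) holds because $g$ is convex and $g(0)=0$. ∎

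Fix a subspace $L\subset\mathbb R^m$. For $0\le k\le n$ let $\mathcal M_k(L)$ be the set of matrices of rank at most $k$ with columns in $L\times\mathbb R^m$. Each of them can be written as

$$M=\sum_{h=1}^kc_h\otimes\nu_h,\qquad c_h\in L\times\mathbb R^m,\quad\nu_1,\ldots,\nu_k\text{ orthonormal}.\tag{4.3}$$

If $V$ vanishes on $\mathcal M_{k-1}(L)$, then lemma 4.1 applies to $V(M)$ as a function of $c_1,\ldots,c_k$. We write $g_M$ for the resulting function $g$.

We say that (4.3) is *pure of type $(j,i)$* if $j$ of the vectors $c_h$ lie in $L\times\{0\}$ and the other $i=k-j$ lie in $\{0\}\times\mathbb R^m$.

**Lemma 4.2.** *Suppose that $V=0$ on $\mathcal M_{k-1}(L)$, and let (4.3) be pure of type $(j,i)$. Then $g_M\equiv0$, except possibly when $j\le\dim L$ and one of the following holds:*

1. *$i=1$ and $2+2j$ is not negligible;*
2. *$i=2$ and $2+j$ is not negligible.*

*If $i=1$, then in any case $g_M(t)=t^2g_M(1)$.*

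**Proof.** If $j>\dim L$, the vectors $c_h$ are dependent. If $i=0$, then $\xi=0$. In both cases $g_M\equiv0$.

Let $i\ge1$. Multiply the $i$ vectors of the second kind by a common factor. By (3.1) and (4.1),

$$g_M(\pm\tau)=\tau^{2/i}g_M(\pm1)\qquad(\tau>0),\tag{4.4}$$

and for $i=1$ we get the last assertion of the lemma. For $i\ge3$, (4.4) and (C1) give $g_M\equiv0$.

Let $i=1$ or $2$. Now multiply the $j$ vectors of the first kind by $t>0$. By (4.1) and (4.4),

$$t^{2j/i}g_M(1)=V(tA,\xi)\le\mu\big(t(1+|A|)\big)\,|\xi|^2 .$$

If $2+2j/i$ is negligible, it follows that $g_M(1)\le0$. Replacing $c_1$ by $-c_1$ gives $g_M(-1)\le0$. By (4.2) both numbers are zero, and (4.4) gives $g_M\equiv0$. ∎

**Lemma 4.3.** *Suppose that $V=0$ on $\mathcal M_{k-1}(L)$. For every matrix (4.3) there are pure matrices $M_1,\ldots,M_{2^k}$ of the form (4.3) such that*

$$g_M(t)\le2^{-k}\sum_sg_{M_s}(t)\qquad(t\in\mathbb R).\tag{4.5}$$

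*If $g_{M'}\equiv0$ for all pure $M'$ of the form (4.3), then $V=0$ on $\mathcal M_k(L)$.*

**Proof.** Each $c_h=(a_h,b_h)$ is the midpoint of $(2a_h,0)$ and $(0,2b_h)$. Convexity in $c_1,\ldots,c_k$, used successively, gives (4.5). If the right member vanishes, then $g_M\le0$, and (4.2) gives $g_M(1)=0$. ∎

**Proof of theorem 4.1.** Since $V(0)=0$, the function $V$ vanishes on $\mathcal M_0(L)$ for every $L$. We distinguish two cases.

*Case $m\ge n-1$.* Here $2+j$ and $2+2j$ are negligible for $0\le j\le n-2$. Take $L=\mathbb R^m$. For $k\le n-1$ neither exception of lemma 4.2 can occur. By lemma 4.3 and induction, $V=0$ on $\mathcal M_{n-1}(L)$.

For $k=n$, the only pure type which may contribute to (4.5) is $(n-1,1)$. By the last assertion of lemma 4.2, every matrix $M$ therefore satisfies $g_M(t)\le C_Mt^2$. Letting $\tau\to0$ in (4.2), we obtain $V(M)=g_M(1)\ge0$.

*Case $m\le n-2$.* Here $2+j$ and $2+2j$ are negligible for $0\le j\le m-1$, and so is $2+m$. Let $L$ be any subspace of dimension $m-1$. Neither exception of lemma 4.2 can occur for any $k\le n$. By induction,

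$$V(A,\xi)=0\qquad\text{whenever }\operatorname{rank}A<m .$$

Now fix $\xi$ and consider $V$ as a function of the $m$ *rows* of $A$. It is convex in each row and vanishes when the rows are dependent, so lemma 4.1 applies again. Let $g$ be the corresponding function, and let $A'$ be $A$ with the sign of its first row reversed. Then

$$g(-t^m)=V(tA',\xi)\le\mu\big(t(1+|A|)\big)\,|\xi|^2\qquad(t>0).$$

By (4.2), and because $2+m$ is negligible,

$$V(A,\xi)=g(1)\ge-|\xi|^2\inf_{t>0}t^{-m}\mu\big(t(1+|A|)\big)=0 .\qquad∎$$

Under the usual inhomogeneous growth condition, the theorem shows that the leading part of $f$ must be convex.

**Corollary 4.1.** *Let $l=1$ and $m,n\ge2$, and let $p>2$, $p\notin E(m,n)$. Let $f$ be integrally convex with $|f(A)|\le C(1+|A|^p)$. Then for each $\varepsilon>0$ there is a $C_\varepsilon$ such that $f+\varepsilon|A|^p+C_\varepsilon|A|^2$ is convex.*

**Proof.** Take $V$ from theorem 3.1. By (3.3) and (C2), the functions $t^{2-p}V(tA,\xi)$, $t\ge1$, are precompact for locally uniform convergence. Each limit as $t\to\infty$ has $\mu(r)\le Cr^{p-2}$, and so is nonnegative by theorem 4.1. Hence $V(A,\xi)\ge-(\varepsilon|A|^{p-2}+C_\varepsilon)|\xi|^2$. The assertion follows from (3.2). ∎

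**Remark.** On $2\times2$ matrices, the function $|A|^4-2\gamma|A|^2\det A$ is convex exactly for $|\gamma|\le2\sqrt2/3$ and polyconvex exactly for $|\gamma|\le1$ [1]. Since $4\notin E(2,2)$, its integral is convex only in the first range. BRUNO and PASQUALOTTO [5] study the quasiconvexity of this function through the second variation in the special directions $\varphi=\partial_iu$. Outside the convex range, the second variation is necessarily negative for some pair $(u,\varphi)$.

## 5. Construction of integrands of the exceptional degrees

The following lemma holds for every order $l$.

**Lemma 5.1.** *Let $p\ge2$. Let $V$ be continuous on $X\times X$ and positively homogeneous of degree $p-2$ in $A$, and let it satisfy (3.1) and*

$$\int V(D^lu,D^l\varphi)\,dx\ge0\qquad\text{for all }u,\varphi\in C_c^\infty(\mathbb R^n;\mathbb R^m).\tag{5.1}$$

*Suppose that $V(A_0,\xi_0)<0$ for some linearly independent $A_0,\xi_0$. Then there is an integrally convex $f$, positively homogeneous of degree $p$, positive and smooth away from $0$, with $D^2f(A_0)[\xi_0,\xi_0]<0$.*

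**Proof.** Let $P$ be the orthogonal projection onto $\xi_0^\perp$. Put

$$g(A)=|A-A_0|^4+|P(A-A_0)|^2+\lambda(A),$$

where $\lambda$ is linear, $\lambda(\xi_0)=0$, and $\lambda(A_0)$ is so large that $g(0)<g(A_0)$. The set $\{g\le g(A_0)\}$ is a smooth convex body with $0$ in its interior. The Hessian of $g$ is positive definite except at $A_0$. There its kernel is $\mathbb R\xi_0$, which is tangent to the boundary.

Let $\gamma$ be the gauge function of this body, and put $f_0=\gamma^p$. At a boundary point $A$,

$$D^2f_0(A)[\xi,\xi]=p(p-1)\big(D\gamma(A)\cdot\xi\big)^2+p\,D^2\gamma(A)[\xi,\xi].$$

Both terms are nonnegative. The first vanishes only for tangent $\xi$, and for such $\xi$ the second is a positive multiple of $D^2g(A)[\xi,\xi]$. Thus, on the compact set $|A|=|\xi|=1$, the function $D^2f_0(A)[\xi,\xi]$ vanishes only at the points $(A_0/|A_0|,\pm\xi_0/|\xi_0|)$. At these points $V<0$.

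It follows that $D^2f_0(A)[\xi,\xi]-\varepsilon V(A,\xi)>0$ on this compact set for some $\varepsilon>0$. For small $\eta>0$ the function $f=f_0-\eta|A|^p$ is positive away from $0$ and, by homogeneity, satisfies

$$D^2f(A)[\xi,\xi]\ge\varepsilon V(A,\xi)\qquad(A\ne0).$$

Clearly $D^2f(A_0)[\xi_0,\xi_0]<0$. Since $Df$ is locally Lipschitz,

$$f(A+\xi)+f(A-\xi)-2f(A)\ge\varepsilon\int_{-1}^1(1-|t|)\,V(A+t\xi,\xi)\,dt .$$

Applying (5.1) to the pairs $(u+t\varphi,\varphi)$, we obtain (1.2). ∎

**Proof of theorem 1.1(b).** We exhibit a function $V$ for each of the two families in (1.3). In both cases $N=j+2\le n$, and $\nabla$ denotes the gradient in $x_1,\ldots,x_N$. The remaining variables are treated by Fubini's theorem.

*First family: $p=2+j$ with $j\le\min(m,n-2)$.* Put

$$V(Du,D\varphi)=\det\big(\nabla u^1,\ldots,\nabla u^j,\nabla\varphi^1,\nabla\varphi^2\big).$$

This is a Jacobian, so its integral is zero. It has degree $j$ in $A$ and degree $2$ in $\xi$. It equals $-1$ at

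$$A_0=\sum_{h\le j}e_h\otimes e_h,\qquad\xi_0=e_1\otimes e_{j+1}-e_2\otimes e_{j+2}.$$

For $j=0$ we take $A_0=e_1\otimes e_2$ instead.

*Second family: $p=2+2j$ with $1\le j\le\min(m-1,n-2)$.* The vector product of $N-1$ gradients in $\mathbb R^N$ has divergence zero. Let $T$ be the $N\times N$ matrix with rows

$$T_h=\pm\nabla u^1\times\cdots\times\widehat{\nabla u^h}\times\cdots\times\nabla u^{j+1}\times\nabla\varphi^1\qquad(1\le h\le j+1),$$

$$T_N=\pm\nabla u^2\times\cdots\times\nabla u^{j+1}\times\nabla\varphi^2,$$

where the marked factor is omitted. Its entries have degree $j$ in $A$ and degree $1$ in $\xi$. The signs can be chosen so that $T$ is the identity matrix at

$$A_0=\sum_{h\le j+1}e_h\otimes e_h,\qquad\xi_0=e_1\otimes e_N+e_2\otimes e_1 .$$

Put

$$V=(N-1)|T|^2-(\operatorname{tr}T)^2 .$$

Then $V(A_0,\xi_0)=-N$.

To verify (5.1) we use TARTAR's argument for divergence-free fields [15]. The Fourier transform $\tilde T$ of $T$ satisfies $\tilde T(\zeta)\zeta=0$. Its trace is therefore its inner product with the projection onto $\zeta^\perp$, which has norm $\sqrt{N-1}$. Hence $|\operatorname{tr}\tilde T|^2\le(N-1)|\tilde T|^2$, and Plancherel's theorem gives (5.1).

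Lemma 5.1 now yields $f$ in both cases. It remains to prove the last assertion of (b). Let $p\ge3$. The matrices $A_0$ and $\xi_0$ lie in the subspace $X'$ of matrices which vanish below the $k$-th row, where $k=\max(j,2)$ in the first family and $k=j+1$ in the second. In both cases $k<p$.

Null Lagrangians are affine combinations of minors [6], so on $X'$ they have degree at most $k$. Suppose that $f-R$ were convex, with $R$ the sum of a null Lagrangian and a quadratic form. Then $f(A)=\lim_{t\to\infty}t^{-p}(f-R)(tA)$ would be convex on $X'$. This contradicts $D^2f(A_0)[\xi_0,\xi_0]<0$. ∎

**Remark.** Let $l\ge2$ and $n\ge3$. Lemma 5.1 applies with $p=3$ to the Jacobian of $(\partial_1^{l-1}u^1,\partial_2^{l-1}\varphi^1,\partial_3^{l-1}\varphi^1)$ with respect to $x_1,x_2,x_3$. For $A_0$ and $\xi_0$ we take the $l$-th derivatives of $x_1^le_1$ and $(x_2^l-x_3^l)e_1$.

Thus a nonconvex, integrally convex $f$ of degree $3$ exists whenever $n\ge3$ and $(l,m)\ne(1,1)$. For this $f$, the left member of (1.5) at $(tA_0,\xi_0)$ tends to $-\infty$ as $t\to\infty$. In these cases $o(|A|^3)$ cannot be replaced by $O(|A|^3)$ in theorem 1.2.

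## 6. Proof of the criterion for slowly growing integrands

Theorem 1.2 rests on the following lemma.

**Lemma 6.1.** *Let $f$ be integrally convex and satisfy the growth condition of theorem 1.2. Then the function $V$ of theorem 3.1 does not depend on $A$.*

**Proof.** If $f(A)=o(|A|^3)$, then $\mu(r)=o(r)$ by (3.3). By (C1), $V(\cdot,\xi)$ is constant along every rank-one line, and hence constant.

Now let $l=1$ and $n=2$, and suppose only that $\mu(r)=o(r^2)$. We first treat matrices $\xi=b\otimes\nu$ with $\nu\ne0$. The function $(a,b)\mapsto V(A+a\otimes\nu,b\otimes\nu)$ is convex and vanishes for $b=0$. By (C1) it does not depend on $a$. For fixed $b$ we may therefore write

$$V(A,b\otimes\nu)=W(A\nu^\perp,\nu),$$

where $W(z,\nu)$ is continuous for $\nu\neq0$. Moreover

$$W(z,\nu)\le\mu\big(|z|/|\nu|\big)\,|b|^2|\nu|^2,\tag{6.1}$$

and for fixed $z$ the right member tends to $0$ as $\nu\to0$.

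Let $\nu_0,\nu_1$ be linearly independent, and let $z_0,z_1\in\mathbb R^m$. There is a single matrix $A$ with $A\nu_0^\perp=z_0$ and $A\nu_1^\perp=z_1$. Since $V(A,b\otimes\nu)$ is convex in $\nu$, the function $W$ is convex on the segment from $(z_0,\nu_0)$ to $(z_1,\nu_1)$. Letting $\nu_1\to0$ and using (6.1), we find

$$W\big((1-t)z_0+tz_1,(1-t)\nu_0\big)\le(1-t)W(z_0,\nu_0)\qquad(0<t<1).$$

Given $z$, choose $z_1$ so that $(1-t)z_0+tz_1=z$, and let $t\to0$. This gives $W(z,\nu_0)\le W(z_0,\nu_0)$ for all $z,z_0$. So $V(A,\xi)$ is independent of $A$ when $\operatorname{rank}\xi\le1$.

For general $\xi$, consider $V$ as a convex function of the first column $(a_1,b_1)$ of $(A,\xi)$. When $b_1=0$ we have $\operatorname{rank}\xi\le1$, so this function is constant on $\{b_1=0\}$. By (C1) it is independent of $a_1$ for every $b_1$. The same holds for the second column. ∎

**Proof of theorem 1.2.** (a) Inequality (1.5) implies (1.2), because $\int q(D^l\varphi)\,dx\ge0$. Conversely, let $f$ be integrally convex. By lemma 6.1, $V(A,\xi)=q(\xi)$, where $q$ is quasiconvex, even, and homogeneous of degree $2$. By (3.2), every mollification of $f$ has second derivative at least $q(\xi)$ in the direction $\xi$. Integrating twice and passing to the limit gives (1.5).

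(b) Letting $r\to\infty$ in (3.3) gives $q\le0$. By (C1), applied along rank-one lines, $q\equiv0$. So $f$ is convex.

(c) The sufficiency is clear, since $\det$ is a null Lagrangian. For the necessity we show that $q\ge c\det$ for some $c$. For quadratic forms $q$ this is classical; see [12].

In both cases $\det$ is a quadratic form on $X$ whose zeros are exactly the rank-one directions. On these $q\ge0$. Let $\det\xi_1=1$ and $\det\xi_2=-1$. The plane spanned by $\xi_1,\xi_2$ has a basis of rank-one directions in which $\xi_1=(1,1)$ and $\det(s,t)=st$. Then $(1,-k)=\pm\sqrt k\,\xi_2$ for some $k>0$. By convexity in the second coordinate,

$$0\le q(1,0)\le\frac{k\,q(1,1)+q(1,-k)}{1+k}=\frac{k}{1+k}\big(q(\xi_1)+q(\xi_2)\big).$$

Hence $c=\inf\{q(\xi):\det\xi=1\}$ is finite, and $q\ge c\det$ on $X$. By (1.5), the continuous function $f-\frac c2\det$ is midpoint convex, and therefore convex. ∎

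## 7. The integrals which admit a splitting

We return to the integral (1.1), with $l,m,n$ arbitrary and $1<p<\infty$. Unlike [14], we prescribe boundary values and work in $W_0^{l,p}(\Omega;\mathbb R^m)$. Write $y_u=(u,\ldots,D^{l-1}u)$. We assume that $f(x,y,A)$ and its gradient $f_A$ are continuous and satisfy the following conditions.

A) $|f(x,y,0)|\le C(1+|y|)^p$ and $|f_A(x,y,A)|\le C(1+|A|)^{p-1}$.

B) For some $r\in[1,p)$ and some bounded, continuous, nondecreasing $\omega$ with $\omega(0)=0$,

$$|f_A(x,y,A)-f_A(x',y',A)|\le\omega(|x-x'|)(1+|A|)^{p-1}+\omega(|y-y'|)(1+|A|)^{r-1}.$$

**Theorem 7.1.** *Under these assumptions, $I$ has a splitting on every closed ball of $W_0^{l,p}(\Omega;\mathbb R^m)$ if and only if $f(x,y,\cdot)$ is integrally convex for all $x\in\Omega$ and all $y$.*

**Proof of necessity.** Let $u_k^+$ and $u_k^-$ lie in a ball and converge weakly to the same limit $u_0$. By β), the difference between $I$ and $\Phi(u_0;\cdot)$ tends to zero along both sequences and along their midpoints. So α) gives

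$$\liminf_{k\to\infty}\Big[I(u_k^+)+I(u_k^-)-2I\big(\tfrac12(u_k^++u_k^-)\big)\Big]\ge0.\tag{7.1}$$

Given $x_0$ and $y_0$, choose $u_0\in C_c^\infty(\Omega;\mathbb R^m)$ with $y_{u_0}(x_0)=y_0$ and $D^lu_0(x_0)=0$. Let $w,\varphi\in C_c^\infty(K;\mathbb R^m)$ be extended periodically. For small $\delta$ put

$$u_k^\pm(x)=u_0(x)+(\delta/k)^l\,(w\pm\varphi)\big(k(x-x_0)/\delta\big)\qquad\text{on }x_0+\delta K,$$

and $u_k^\pm=u_0$ elsewhere. Insert these functions in (7.1) and let $k\to\infty$. Then divide by $\delta^n$ and let $\delta\to0$. The result is (1.2) for $f(x_0,y_0,\cdot)$ and the pair $(w,\varphi)$.

**Proof of sufficiency.** Let $B$ be a closed ball. By Rellich's theorem, weak convergence in $B$ is equivalent to convergence in $L^p$, and implies convergence of $y_u$ in $L^p$. The term $\int f(x,y_u,0)\,dx$ is therefore weakly continuous and can be added to any splitting. So we may assume that $f(x,y,0)=0$. Then $f$ itself satisfies B), with exponents $p,r$ in place of $p-1,r-1$.

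Put

$$\lambda_u(\psi)=\int_\Omega f_A(x,y_u,D^lu)\cdot D^l\psi\,dx,\qquad R(u,v)=I(v)-I(u)-\lambda_u(v-u).$$

The functionals $\lambda_u$, $u\in B$, are uniformly bounded, and $R$ is bounded on $B\times B$. We claim that

$$\liminf_{k\to\infty}R(u_k,v_k)\ge0\qquad\text{if }u_k,v_k\in B,\quad\|v_k-u_k\|_{L^p}\to0.\tag{7.2}$$

Write $\psi_k=v_k-u_k$, and extend all functions by zero. Passing to a subsequence, we may assume that $y_{u_k}$ and $y_{v_k}$ converge in $L^p$ to a function $y$. We may also assume that the measures $(1+|D^lu_k|+|D^l\psi_k|)^p1_\Omega\,dx$ converge weakly\* to a measure $\sigma$. Let

$$e(x,y,A,\xi)=f(x,y,A+\xi)-f(x,y,A)-f_A(x,y,A)\cdot\xi .$$

Since $r<p$, condition B) and Hölder's inequality give

$$R(u_k,v_k)=\int_\Omega e\big(x,y(x),D^lu_k,D^l\psi_k\big)dx+o(1).$$

Take a grid of cubes $K_i$ of side $\delta$ whose faces are $\sigma$-null. On each cube which meets $\Omega$, replace $x$ by a point $x_i\in K_i\cap\Omega$, and $y(x)$ by its mean $y_i$ over $K_i$. By B) again, this changes the integral by an amount which tends to $0$ with $\delta$, uniformly in $k$.

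Write $e_i=e(x_i,y_i,\cdot,\cdot)$, and let $\chi\in C_c^\infty(K_i)$ with $0\le\chi\le1$. The integral convexity of $f(x_i,y_i,\cdot)$ and the density of smooth functions give

$$\int_{K_i}e_i\big(D^lu_k,D^l(\chi\psi_k)\big)dx\ge0 .$$

Now $D^l(\chi\psi_k)-\chi D^l\psi_k\to0$ in $L^p$. Moreover, by A),

$$|e_i(A,\xi)-e_i(A,\xi')|\le C(1+|A|+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|.$$

Consequently

$$\liminf_{k\to\infty}\int_{K_i}e_i(D^lu_k,D^l\psi_k)\,dx\ge-C\int_{\overline K_i}(1-\chi)\,d\sigma .$$

Let $\chi$ increase to $1$ on $K_i$, sum over $i$, and let $\delta\to0$. This proves (7.2).

By (7.2) there is a continuous function $\kappa$ on $[0,\infty)$ with $\kappa(0)=0$ such that $R(w,u)\ge-\kappa(\|u-w\|_{L^p})$ on $B\times B$. Define

$$\Phi(u;v)=\sup_{w\in B}\Big\{I(w)+\lambda_w(v-w)-\kappa\big(\|u-w\|_{L^p}\big)\Big\}.$$

For $v=u$, every term is at most $I(u)$, and the term with $w=u$ equals $I(u)$. Thus $\Phi(u;u)=I(u)$. As a supremum of affine functions with uniformly bounded slopes, $\Phi$ is convex and Lipschitz in $v$. Finally, $\kappa$ is uniformly continuous on bounded intervals, so $\Phi$ is $L^p$-continuous in $u$, uniformly in $v$. This is β). ∎

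**Remark.** For $1<p<2$, theorems 7.1 and 1.2(b) show that ROTHE's assumption of convexity in the highest derivatives is necessary, under A) and B), for splittings to exist on all balls. This holds in every order and every dimension.

## Appendix A

*The function $q$ cannot always be quadratic.*

**Theorem A.1.** *Let $l=1$ and $n=2$. For some $m$ there is a smooth integrally convex $f$ with bounded second derivatives which is not the sum of a convex function and a rank-one convex quadratic form.*

**Proof.** Let $m=2d$, where $d$ is a power of $2$. Identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb R^m$ with $\mathbb C^d$. Write $D\varphi$ as $\xi=(\xi^+,\xi^-)=(\partial_z\varphi,\partial_{\bar z}\varphi)$, and use the norm $|\xi|^2=|\xi^+|^2+|\xi^-|^2$.

The Beurling transform, which takes $\partial_{\bar z}\varphi$ to $\partial_z\varphi$, is bounded on $L^2(\mathbb C;\ell^4)$, and so is its inverse. This is the vector valued Calderón–Zygmund theorem [2]; see also [8], [9]. Let $\beta$ be a common bound; it does not depend on $d$. Let $H$ be a real orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$, and put

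$$h(\xi)=\beta^2\|\xi^-\|_4^2-\|\xi^+\|_4^2+\beta^2\|H^T\xi^+\|_4^2-\|H^T\xi^-\|_4^2 .$$

Applying the two bounds to $\varphi$ and to $H^T\varphi$ respectively, we get $\int h(D\varphi)\,dx\ge0$ for all test functions.

Let $\xi_1,\ldots,\xi_{2d}$ be the unit vectors $(e_i,0)$ and $(0,He_i)$. At each of them $h=\beta^2d^{-1/2}-1$. We fix $d$ so large that this is negative. Let $S$ be the union of the lines $\mathbb R\xi_k$. By compactness of the unit sphere there are $\varepsilon,\eta>0$ such that

$$\operatorname{dist}^2(\xi,S)-2\eta|\xi|^2\ge\varepsilon h(\xi)\qquad(\xi\in X).\tag{A.1}$$

Choose $\theta\in C_c^\infty(\mathbb R)$ with $\theta''\le1=\theta''(0)$, and $\chi\in C_c^\infty(X)$ with $0\le\chi\le1=\chi(0)$. Let $P_k$ be the orthogonal projection onto $\xi_k^\perp$, and put

$$\psi_k(A)=(1+\eta)\,\theta(A\cdot\xi_k)\,\chi(P_kA/\Lambda).$$

For large $\Lambda$ we have

$$D^2\psi_k(A)[\xi,\xi]\le(\xi\cdot\xi_k)^2+2\eta|\xi|^2,\qquad D^2\psi_k(0)[\xi_k,\xi_k]=1+\eta .$$

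Define

$$f(A)=\tfrac12|A|^2-\sum_k\psi_k(A-A_k),$$

with the points $A_k$ so far apart that the terms of the sum have disjoint supports. By (A.1), $D^2f(A)[\xi,\xi]\ge\varepsilon h(\xi)$ for all $A$ and $\xi$. So $f$ is integrally convex. Also $D^2f(A_k)[\xi_k,\xi_k]=-\eta$.

Suppose that $f-q$ is convex for a rank-one convex quadratic form $q$. Then $q(\xi_k)<0$ for all $k$. On the other hand, the orthogonality of $H$ and the parallelogram law give

$$\sum_kq(\xi_k)=\sum_i\big[q(e_i,0)+q(0,e_i)\big]=\tfrac12\sum_i\big[q(e_i,e_i)+q(e_i,-e_i)\big].$$

The right member is nonnegative, since $(e_i,\pm e_i)$ is the differential of $(z\pm\bar z)e_i$ and has rank one. This is a contradiction. ∎

## Appendix B

*An application to monotone operators.*

Let $a:X\to X$ be continuous. The differential operator associated with $a$ is monotone in the sense of MINTY and BROWDER if

$$\int\big(a(D^lu+D^l\varphi)-a(D^lu)\big)\cdot D^l\varphi\,dx\ge0\qquad\text{for all }u,\varphi\in C_c^\infty(\mathbb R^n;\mathbb R^m).\tag{B.1}$$

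The usual sufficient condition is that $a$ be a monotone map of $X$.

**Theorem B.1.** (a) *Let $l=1$, $m,n\ge2$ and $p>1$. There is a map $a$ which is positively homogeneous of degree $p-1$, satisfies (B.1) and is not monotone, if and only if $p\in E(m,n)$.*

(b) *Let $l,m,n$ be arbitrary and $a(A)=o(|A|^2)$ as $|A|\to\infty$; if $l=1$ and $n=2$, it suffices that $a(A)=o(|A|^3)$. Then (B.1) holds if and only if*

$$\big(a(A+\xi)-a(A)\big)\cdot\xi\ge q(\xi)\qquad(A,\xi\in X)$$

*for some even quasiconvex $q$ which is homogeneous of degree $2$.*

**Proof.** Let $a$ satisfy (B.1). Repeat the proof of theorem 3.1 with $Q(A,\xi)=\xi\cdot Da(A)\xi$, first for smooth $a$ and then by mollification. We obtain a quasiconvex $V$ which satisfies (3.1) and

$$\xi\cdot\partial_\xi a\ge V(\cdot,\xi),\qquad\mu(r)\le Cr^{-1}\max_{|A|\le2r}|a(A)| .$$

In (a) this gives $\mu(r)\le Cr^{p-2}$. If $p\notin E(m,n)$, then $V\ge0$ by theorem 4.1, so $a$ is monotone. If $p\in E(m,n)$, take $a=Df$ with $f$ from theorem 1.1(b).

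In (b), the proof of lemma 6.1 gives $V(A,\xi)=q(\xi)$, and integration along segments yields the asserted inequality. The converse follows from $\int q(D^l\varphi)\,dx\ge0$. ∎
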